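# An elementary proof of the risk bound for partially adaptive nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the data-driven series estimator of Johannes and Schwarz (2010) for the structural function in nonparametric instrumental regression, and give a short proof of their adaptive risk bound. The estimator, its penalty constant and the remainder function are unchanged.

The proof uses no empirical process theory, and the only concentration result it quotes is Hoeffding's inequality for real random variables. It needs only the four conditional moments assumed in the theorem, whereas the original argument uses twelve. The bound holds with a numerical constant, and the fourth power in the original prefactor becomes a first power.

*Keywords:* Instrumental variables, Orthogonal series estimation, Model selection, Adaptive estimation.

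## 1 Nonparametric instrumental regression

In instrumental regression, a response $Y$, a possibly endogenous regressor $Z$ and an instrument $W$ are related by
$$
Y=\varphi(Z)+U,\qquad \mathbf E[U\mid W]=0. \tag{1.1}
$$
The structural function $\varphi$ is to be estimated from $n$ independent copies of $(Y,Z,W)$ (see Newey and Powell, 2003). The minimax rates found by Hall and Horowitz (2005) and Chen and Reiß (2011) are attained by estimators whose tuning depends on unknown regularity.

Suppose that the eigenfunctions of the conditional expectation operator are known, but its eigenvalues are not. Loubes and Marteau (2009) obtain adaptation in this setting up to a logarithmic factor. Johannes and Schwarz (2010), henceforth JS, remove this factor by model selection in the sense of Barron et al. (1999). Their main result is Theorem 3.5, in the numbering of the version dated 10 April 2012.

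The proof in JS combines a contrast argument, five auxiliary lemmas and the concentration inequality of Talagrand (1996). One of these lemmas, B.7, uses a bound on $\mathbf E[Y^{12}\mid W]$, although the theorem assumes only four moments. Asin and Johannes (2017) later treated unknown eigenfunctions with a different selection rule, assuming twelve moments explicitly.

We prove the theorem of JS from two elementary lemmas. Three observations shorten the argument.

1. The stochastic error and the penalty contain the same estimated eigenvalues, so we compare them directly. No intermediate estimator or penalty built from the true operator is needed, nor any moment of an inverse estimated eigenvalue. A single event controls the operator.
2. As in JS, we truncate $Y$, but we reserve one sixtieth of the penalty for its large values. They can then be treated one coordinate at a time, by the inequality $(u-c)_+\le u^2/(4c)$. This is why four moments suffice.
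3. The truncated part is the squared Euclidean norm of a random walk with bounded steps. Expanding the square and stopping the walk gives the required tail bound in a few lines, in place of Talagrand's inequality.

Both lemmas have precedents. Lemma B.1 is an analogue, for the present contrast, of Lemma 2.1 in Comte and Johannes (2012) and Lemma 3.1 in Johannes and Schwarz (2012). Bounds like Lemma B.2 are known consequences of Talagrand's inequality, and Janz (2026) gives related inequalities for martingales. We prove it by applying the stopping method of Freedman (1975) to a squared norm, a device also used by Dani et al. (2008). Splitting the risk according to the accuracy of the estimated operator is taken from JS.

Section 2 states and illustrates the result, and Section 3 concludes. Appendix A contains the proof and Appendix B the two lemmas.

## 2 Adaptive estimation

### 2.1 Basic model assumptions

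As in Section 3 of JS, $Z$ and $W$ are uniformly distributed on $[0,1]$, and $\{\psi_j\}_{j\ge1}$ is the trigonometric basis, so that $\psi_j^2\le2$. The operator $Tf:=\mathbf E[f(Z)\mid W]$ is diagonal, $T\psi_j=t_j\psi_j$. We write $\theta_j:=\langle\varphi,\psi_j\rangle$ and $\|f\|_\omega^2:=\sum_j\omega_j\langle f,\psi_j\rangle^2$.

**Assumption 2.1.** The sequences $\gamma,\omega,\lambda$ are positive with first term $1$. The sequences $\omega/\gamma$, $\lambda/\omega$ and $\lambda$ are non-increasing, and $\Gamma:=\sum_j\gamma_j^{-1}<\infty$. For some $\rho,\sigma>0$ and $d\ge1$,
$$
\|\varphi\|_\gamma^2\le\rho,\qquad \mathbf E[U^4\mid W]\le\sigma^4,\qquad \lambda_j/d\le t_j^2\le d\lambda_j\quad(j\ge1).
$$

JS also assume $\sup_k k^3/\gamma_k<\infty$ and an extended link condition. We use neither. Throughout, put
$$
\omega_j^+:=\omega_j\vee1,\qquad m:=\mathbf E[Y^2],\qquad A:=2\rho\Gamma+\sigma^2,\qquad \zeta:=\frac{\log(3d)}{\log3}.
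$$
We suppose $m>0$, since otherwise both $\varphi$ and the estimator vanish.

### 2.2 Definition of the estimator

Let
$$
\hat g_j:=\frac1n\sum_{i=1}^nY_i\psi_j(W_i),\qquad \hat t_j:=\frac1n\sum_{i=1}^n\psi_j(Z_i)\psi_j(W_i).
$$
These have means $t_j\theta_j$ and $t_j$. If $\min_{j\le k}\hat t_j^2\ge1/n$, set $\hat\varphi_k:=\sum_{j\le k}\hat\theta_j\psi_j$ with $\hat\theta_j:=\hat g_j/\hat t_j$. Otherwise set $\hat\varphi_k:=0$.

**Definition 2.2.** (i) For $k\ge1$ let
$$
\Delta_k:=\max_{j\le k}\frac{\omega_j}{\lambda_j},\qquad \tau_k:=\max_{j\le k}\frac{\omega_j^+}{\lambda_j},\qquad L_k:=\frac{\log(\tau_k\vee(k+2))}{\log(k+2)},\qquad \delta_k:=k\Delta_kL_k .
$$
With $K_2:=(\sqrt2-1)/(21\sqrt2)$, let $\Sigma$ be a finite non-decreasing function such that, for all $c>0$,
$$
\sum_{k\ge1}c\,\tau_k\,e^{-kL_k/(6c)}\le\Sigma(c),\qquad \sup_{r\in\mathbb N}r^{5/3}e^{-K_2r^{1/6}/c}\le\Sigma(c). \tag{2.1}
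$$

(ii) Let $N$ be the largest integer in $[1,n]$ with
$$
n^7\exp\Big(-\frac{n\lambda_N}{288d}\Big)\le(2016d)^7\qquad\text{and}\qquad\delta_N\le n. \tag{2.2}
$$
Let $N^l$ be the largest $j\le N$ with $\lambda_j/(j\omega_j^+)\ge4d(\log n)/n$, or $1$ if there is none.

**Definition 2.3.** (i) If $\min_{j\le k}\hat t_j^2\ge1/n$, define $\hat\Delta_k,\hat\tau_k,\hat L_k,\hat\delta_k$ as above with $\hat t_j^2$ in place of $\lambda_j$. Otherwise set $\hat\delta_k:=0$.

(ii) Let $N^u$ be the largest $k\le n$ with $\max_{j\le k}\omega_j\le n$. Let $\hat N$ be the first $j\le N^u$ with $\hat t_j^2/(j\omega_j^+)<(\log n)/n$, or $N^u$ if there is none.

The estimator of JS is $\hat\varphi_{\hat k}$, where
$$
\hat k\in\operatorname*{argmin}_{1\le k\le\hat N}\big\{-\|\hat\varphi_k\|_\omega^2+p_k\big\},\qquad p_k:=540\,m\,\hat\delta_k/n .
$$

### 2.3 The upper bound

Both $\lambda_j$ and $\lambda_j/(j\omega_j^+)$ are non-increasing in $j$. Assumption 3.3 of JS is therefore equivalent to the following.

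**Assumption 2.4.** We have $\ \dfrac{\lambda_N}{N\omega_N^+}\le\dfrac{\log n}{4dn}\ $ and $\ \lambda_N\ge\dfrac{2d}{n}$.

**Theorem 2.5.** *There is a numerical constant $C$ with the following property. In model (1.1), under Assumption 2.1 and for every $n$ satisfying Assumption 2.4,*
$$
\begin{aligned}
\mathbf E\|\hat\varphi_{\hat k}-\varphi\|_\omega^2\le C(A+1)\,d\,\zeta\,\bigg[&\min_{1\le k\le N^l}\max\Big(\frac{\omega_k}{\gamma_k},\frac{\delta_k}{n}\Big)
+\rho\max_{j\ge1}\Big\{\frac{\omega_j}{\gamma_j}\min\Big(1,\frac1{n\lambda_j}\Big)\Big\}\\
&+\frac1n\Big\{\Sigma\Big(\frac{A\zeta}{m}\Big)+1\Big\}\bigg].
\end{aligned}
$$

**Remark 2.6.** Since $m\ge\mathbf E[\operatorname{Var}(U\mid Z)]$, the bound is uniform over $\varphi$ and over error laws with a common lower bound on this quantity.

The bound of JS has $(A+1)^4$ in place of $A+1$, and $(A\zeta+V)/V^2$ as the argument of $\Sigma$. Where they derive this argument, in the proof of their Lemma B.6, they put $V^2=\mathbf E[\operatorname{Var}(U\mid Z)]$. It then exceeds $A\zeta/m$, so their bound follows from Theorem 2.5.

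Their theorem prints $V=\mathbf E[\operatorname{Var}(U\mid Z)]$ instead, and that version follows too. If $V\le1$, the same comparison applies. If $V>1$, then $\Sigma(A\zeta/m)\le\Sigma(A\zeta)$. This constant does not depend on $n$, $\varphi$ or the error law, and is absorbed by the relation $\lesssim$ in their statement. $\square$

### 2.4 Illustration: estimation of derivatives

Splitting at $j=k$ shows that the maximum over $j$ in Theorem 2.5 is at most $\Gamma\max(\omega_k/\gamma_k,\delta_k/n)$ for every $k$. The first term thus determines the rate. Let $\gamma_j=j^{2p}$ and $\omega_j=j^{2s}$, with $p>1/2$ and $0\le s<p$, and let $a>0$.

**[fs]** If $\lambda_j=j^{-2a}$, then $\delta_k\asymp k^{2a+2s+1}$, $N\asymp n^{1/(2a+2s+1)}$ and $N^l\asymp(n/\log n)^{1/(2a+2s+1)}$. Assumption 2.4 holds for large $n$. Taking $k\asymp n^{1/(2p+2a+1)}$ gives the rate $n^{-2(p-s)/(2p+2a+1)}$.

**[is]** If $\lambda_j=\exp(1-j^{2a})$, then $k=\lfloor(\frac12\log n)^{1/(2a)}\rfloor$ is at most $N^l$ for large $n$. This gives the rate $(\log n)^{-(p-s)/a}$ along the sample sizes that satisfy Assumption 2.4.

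## 3 Conclusion

The adaptive risk bound of JS follows from a deterministic comparison of two models, a fourth moment calculation and a stopped random walk. Of the trigonometric basis we use only orthonormality and the bound $\psi_j^2\le2$. Like the original theorem, the argument requires a diagonal operator, so that the estimated coefficients do not change with the dimension.

## A Proofs

In both appendices, $a\lesssim b$ means $a\le Cb$ for a numerical constant $C$. By Cauchy–Schwarz, $\theta_j^2\le\rho\Gamma$ and $\varphi^2\le2\rho\Gamma$. Minkowski's inequality then gives
$$
\mathbf E[Y^4\mid W]\le4A^2,\qquad \mathbf E[Y^2\mid W]\le2A,\qquad \kappa:=A/m\ge1/2. \tag{A.1}
$$
Moreover, $\|\varphi\|_\omega^2\le\rho\le A$ and $\sum_{j>k}\omega_j\theta_j^2\le\rho\,\omega_k/\gamma_k$. If $\bar X$ is the mean of $n$ independent copies of a real variable $X$, expanding the fourth power gives
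$$
\mathbf E(\bar X-\mathbf EX)^4\le16\,n^{-3}\,\mathbf EX^4+3\,n^{-2}(\mathbf EX^2)^2. \tag{A.2}
$$

*Proof of Theorem 2.5.* Write $\mathcal L:=\|\hat\varphi_{\hat k}-\varphi\|_\omega^2$ and $\varepsilon_j:=\hat t_j-t_j$, and define
$$
\Omega:=\{|\varepsilon_j|\le|t_j|/2\ \text{ for all }j\le N\}.
$$

**Step 1: reduction to $\Omega$.** Since $\hat k\le N^u$, either $\hat\varphi_{\hat k}=0$ or $\omega_j/\hat t_j^2\le n^2$ for all $j\le\hat k$. Hence
$$
\mathcal L\le\rho+n^2\sum_{j\le n}(\hat g_j-\theta_j\hat t_j)^2 .
$$
Each $\hat g_j-\theta_j\hat t_j$ is a centred empirical mean, with fourth moment $\lesssim A^2/n^2$ by (A.1) and (A.2). Therefore $(\mathbf E\mathcal L^2)^{1/2}\lesssim An^2$. This proves the theorem for $n$ below any fixed numerical constant $n_0$.

Assumption 2.4 and (2.2) give
$$
\frac{4dn}{\log n}\le\frac{N\omega_N^+}{\lambda_N}\le\max\Big(\delta_N,\frac N{\lambda_N}\Big)\le\max\Big(n,\frac{n^2}{2d}\Big),
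$$
so $d\le\sqrt{n\log n}$. By (2.2), there is thus a numerical $n_0$ such that for $n\ge n_0$ and $j\le N$,
$$
nt_j^2\ge\frac{n\lambda_N}{d}\ge2016\log\frac{n}{2016d}\ge224\log n. \tag{A.3}
$$
Assume $n\ge n_0$ from now on. The mean of $n$ independent variables in $[-2,2]$ deviates from its expectation by more than $x$ with probability at most $2e^{-nx^2/8}$ (Hoeffding, 1963). Thus $\mathbf P(\Omega^c)\le\sum_{j\le N}2e^{-nt_j^2/32}\le2n^{-6}$, and Cauchy–Schwarz yields
$$
\mathbf E[\mathcal L\,\mathbf 1_{\Omega^c}]\lesssim A/n. \tag{A.4}
$$

**Step 2: a pathwise bound on $\Omega$.** On $\Omega$ we have
$$
\lambda_j/(4d)\le\hat t_j^2\le3d\lambda_j\qquad(j\le N).
$$
This has three consequences.

* By (A.3), $\hat t_j^2\ge1/n$ for all $j\le N$, so no thresholding occurs up to $N$.
* We have $N\le N^u$, because $\omega_j\le\delta_N\le n$ for $j\le N$. The definition of $N^l$ then gives $\hat N\ge N^l$, and the first part of Assumption 2.4 gives $\hat N\le N$.
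* For $l\le N$ we have $\hat\Delta_l\le4d\Delta_l$ and $\tau_l/(3d)\le\hat\tau_l\le4d\tau_l$. Hence $L_l-\zeta\le\hat L_l\le L_l+2\zeta$.

As $L_l$, $\hat L_l$ and $\zeta$ are at least $1$, the last point implies
$$
\hat\delta_l\le12d\zeta\,\delta_l,\qquad \hat L_l\ge\Lambda_l:=\max\{1,L_l/(2\zeta)\}.
$$

Fix $k\le N^l$ and put $e_l:=\sum_{j\le l}\omega_j(\hat\theta_j-\theta_j)^2$. Lemma B.1 with $M=\hat N$ gives, on $\Omega$,
$$
\mathcal L\lesssim\rho\,\frac{\omega_k}{\gamma_k}+Ad\zeta\,\frac{\delta_k}{n}+\max_{l\le N}(3e_l-p_l)_+ . \tag{A.5}
$$

Split $Y=Y'+Y''$ with $Y':=Y\mathbf 1\{Y^2\le m\sqrt n\}$. Let $\nu_j$ and $\mu_j$ be the centred empirical means of $Y'\psi_j(W)$ and $Y''\psi_j(W)$. Then $\hat\theta_j-\theta_j=(\nu_j+\mu_j-\theta_j\varepsilon_j)/\hat t_j$. Since $540=9(59+1)$, we have on $\Omega$
$$
\begin{aligned}
3e_l&\le9\hat\Delta_l\sum_{j\le l}\nu_j^2+9\sum_{j\le l}\frac{\omega_j}{\hat t_j^2}\big(\mu_j^2+\theta_j^2\varepsilon_j^2\big),\\
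p_l&\ge9\hat\Delta_l\,\frac{59\,m\,l\Lambda_l}{n}+9\sum_{j\le l}\frac{\omega_j}{\hat t_j^2}\,\frac mn .
\end{aligned}
$$
Subtracting shows that the maximum in (A.5) is at most $36d\,(R_1+R_2+R_3)$, where
$$
R_1:=\sum_{l\le N}\Delta_l\Big(\sum_{j\le l}\nu_j^2-\frac{59\,m\,l\Lambda_l}{n}\Big)_+,\qquad
R_2:=\sum_{j\le N}\frac{\omega_j}{\lambda_j}\Big(\mu_j^2-\frac mn\Big)_+,\qquad
R_3:=\sum_{j\le N}\frac{\omega_j}{\lambda_j}\theta_j^2\varepsilon_j^2 .
$$

**Step 3: the three expectations.** For $R_1$, apply Lemma B.2 to the centred versions of the vectors $(Y_i'\psi_j(W_i))_{j\le l}$. By $\psi_j^2\le2$, orthonormality and (A.1), we may take
$$
H^2=8lm\sqrt n,\qquad h=2lm,\qquad v=2A,\qquad x=59\,m\,l\Lambda_l\,n\ge\max(8nh,H^2).
$$
Here $x/(64nv)\ge59\,lL_l/(256\kappa\zeta)\ge lL_l/(6\kappa\zeta)$ and $H^8/x^3\lesssim lm/n$. Divide the bound of the lemma by $n^2$. Using $\Delta_l\le\tau_l$, (2.1) and $l\Delta_l\le\delta_N\le n$, we obtain
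$$
\mathbf ER_1\lesssim\frac An\sum_{l\le N}\tau_l\,e^{-lL_l/(6\kappa\zeta)}+\frac m{n^3}\sum_{l\le N}l\Delta_l\lesssim\frac An\{\Sigma(\kappa\zeta)+1\}.
$$

For $R_2$, note that $\mathbf E(Y'')^2\le\mathbf EY^4/(m\sqrt n)\le4A\kappa/\sqrt n$. So (A.2) gives $\mathbf E\mu_j^4\lesssim A^2\kappa^2/n^3$. From $(u-c)_+\le u^2/(4c)$ and $\sum_{j\le N}\omega_j/\lambda_j\le\delta_N\le n$ we get
$$
\mathbf ER_2\le n\cdot\frac n{4m}\max_{j\le N}\mathbf E\mu_j^4\lesssim\frac{A\kappa^3}{n}\lesssim\frac An\,\Sigma(\kappa\zeta).
$$
The last step is the second part of (2.1) with $c=\kappa\zeta$ and $r=\lceil\kappa^2\rceil$, for which $r^{5/3}\ge\kappa^3$ and $r^{1/6}\le3\kappa$.

For $R_3$, we have $\mathbf E\varepsilon_j^2\le4/n$, and $n\lambda_j\ge1$ for $j\le N$. Thus
$$
\mathbf ER_3\le4\rho\max_{j\ge1}\Big\{\frac{\omega_j}{\gamma_j}\min\Big(1,\frac1{n\lambda_j}\Big)\Big\}.
$$

Take the expectation of (A.5) over $\Omega$, insert these three bounds and add (A.4). Minimizing over $k\le N^l$ completes the proof. $\square$

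## B Auxiliary results

**Lemma B.1.** *Let $\hat\theta_1,\dots,\hat\theta_M$ be real numbers and let $p_1,\dots,p_M\ge0$. Put*
$$
q_l:=\sum_{j\le l}\omega_j\hat\theta_j^2,\qquad e_l:=\sum_{j\le l}\omega_j(\hat\theta_j-\theta_j)^2,\qquad b_l:=\sum_{j>l}\omega_j\theta_j^2,\qquad R:=\max_{i\le M}(3e_i-p_i)_+ .
$$
*If $l$ minimizes $p_l-q_l$ over $\{1,\dots,M\}$, then $e_l+b_l\le3b_k+3p_k+R$ for every $k\le M$.*

*Proof.* If $l\le k$, minimality gives $q_k-q_l\le p_k$. Hence $b_l-b_k\le2p_k+2(e_k-e_l)$, and
$$
e_l+b_l\le b_k+2p_k+2e_k\le b_k+3p_k+R.
$$
If $l>k$, minimality gives $p_l-p_k\le q_l-q_k\le2e_l+2b_k$. Hence $3e_l\le R+p_l\le R+p_k+2e_l+2b_k$. Cancel $2e_l$ and add $b_l\le b_k$. $\square$

**Lemma B.2.** *Let $X_1,\dots,X_n$ be i.i.d. centred vectors in a Euclidean space, with partial sums $S_i$. Suppose that, for positive constants $H,h,v$,*
$$
|X_1|\le H,\qquad \mathbf E|X_1|^2\le h,\qquad \mathbf E\langle u,X_1\rangle^2\le v|u|^2\quad\text{for all }u.
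$$
*Then, for $x\ge\max(8nh,H^2)$,*
$$
\mathbf E(|S_n|^2-x)_+\lesssim nv\,e^{-x/(64nv)}+H^8/x^3 .
$$

*Proof.* Fix $y\ge x$. Let $J$ be the first $i$ with $|S_i|^2\ge y$, or $n$ if there is none. Put
$$
D_i:=\big(2\langle S_{i-1},X_i\rangle+|X_i|^2\big)\mathbf 1\{i\le J\},\qquad\text{so that}\qquad|S_J|^2=\sum_{i\le n}D_i .
$$
The event $\{i\le J\}$ depends only on $X_1,\dots,X_{i-1}$, and on it $|S_{i-1}|^2<y$. Writing $\mathbf E_{i-1}$ for expectation given these variables, we find
$$
|D_i|\le3H\sqrt y,\qquad \mathbf E_{i-1}D_i\le h,\qquad \mathbf E_{i-1}D_i^2\le8vy+2H^2h .
$$
Let $\alpha:=\min\{1/(32nv),\,1/(3H\sqrt y)\}$. Then $|\alpha D_i|\le1$ and $\alpha H^2\le1/3$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\mathbf E_{i-1}e^{\alpha D_i}\le1+\alpha\Big(2h+\frac y{4n}\Big)\le e^{\alpha y/(2n)} .
$$
Iterating gives $\mathbf Ee^{\alpha|S_J|^2}\le e^{\alpha y/2}$. By Markov's inequality,
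$$
\mathbf P(|S_n|^2\ge y)\le\mathbf P(|S_J|^2\ge y)\le e^{-\alpha y/2}\le e^{-y/(64nv)}+e^{-\sqrt y/(6H)} .
$$
The last term is $\lesssim H^8/y^4$, because $e^{-u}\le8!/u^8$ for $u>0$. Integrating over $y\ge x$ proves the claim. $\square$
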